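# On Multivariate Quantile Vectors and Convex Calibrated Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector of quantiles can be elicited by a convex loss, and it determines the probability of every half-line up to a small error, whatever the distribution. In this paper, we show that the same can be achieved for labels in $\mathbb R^m$. For every $\epsilon$ we construct one convex scoring rule, of dimension $(2/\epsilon)^{O(m\log^2(m+1))}$, whose minimizer determines all halfspace probabilities to within $\epsilon$, for every distribution that gives no mass to hyperplanes. A smoothed version does the same for all distributions on any finite label set. The exponent is optimal up to the logarithmic factors. It follows that every bounded semialgebraic loss has a convex surrogate, calibrated under a margin condition, whose dimension depends on neither the number of labels nor the number of predictions. The main step is a convex scoring rule of polynomial dimension that elicits an approximate Forster transform. This also gives a convex elicitable multivariate median of Tukey depth at least $1/(3(m+1))$.

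**Keywords:** Property elicitation, convex calibrated surrogates, low-noise conditions, multivariate quantiles, radial isotropy, Tukey depth.

## 1. Introduction

A basic question about surrogate risk minimization is how many dimensions a convex calibrated surrogate needs. Calibration over all distributions on $n$ labels can require $n-1$ dimensions (Ramaswamy and Agarwal, 2016), and exponentially many for natural structured losses (Zhang, 2026). Agarwal and Agarwal (2015) proposed a way around this: elicit a few quantiles, which describe the distribution coarsely, and impose a low-noise condition under which a coarse description is enough. For labels on a line, $O(1/\epsilon)$ quantiles determine all interval probabilities to within $\epsilon$, however many labels there are.

Labels such as locations, boxes and poses have several coordinates, and for them this approach has no obvious counterpart. Quantiles along finitely many fixed directions fail already in the plane, because they cannot tell on which side of a generic line a very thin distribution lies. A successful property must adapt to thin structure of any orientation and at any scale, while being elicited by one fixed convex loss.

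We show that such properties exist in every dimension (Theorem 2). As a result, the low-noise framework extends to all bounded semialgebraic losses, in a dimension independent of the number of labels (Theorem 4). The construction nests quantile regressions inside a single convex loss (Lemma 5) and uses them to put any distribution without mass on hyperplanes into approximate radial isotropic position (Theorem 6). We also show that our exponent is nearly optimal, and that bounded VC dimension would not suffice in place of real geometry (Theorem 9).

These results concern dimension. Our losses contain very small weights, and we do not claim that they are well conditioned or practical.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. The closed unit ball of $\mathbb R^N$ is $\mathbb B$. For invertible $A$, let $A\star x=Ax/|Ax|$. For a random vector $X$, let $M(X)=\mathbf E[XX^\top]$. A distribution on $\mathbb R^m$ is *diffuse* if every affine hyperplane has probability zero; a random unit vector is diffuse if every linear hyperplane does. A map on a compact set is *smooth* if it extends smoothly to a neighborhood.

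## 2. Preliminaries and Background

We fix terminology in Section 2.1 and review the closest earlier work in Section 2.2.

### 2.1. Convex Elicitation and Coarse Estimates

Let $\mathcal P$ be a set of distributions on a label space $\mathcal Y$. A property $\Gamma:\mathcal P\to\mathbb R^d$ is *convex elicitable* if there is a scoring rule $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$, convex in its second argument, such that $\Gamma(p)$ is the unique minimizer of $\mathbf E_p\psi(Y,\cdot)$ for every $p\in\mathcal P$.

For a target loss $\ell$, write $\mathrm{regret}_p(t)=\mathbf E_p\ell(Y,t)-\min_{t'}\mathbf E_p\ell(Y,t')$. Given a mapping pred from $\mathbb R^d$ to predictions, consider the condition

$$\inf_{u:\ \mathrm{regret}_p(\mathrm{pred}(u))>\gamma}\mathbf E_p\psi(Y,u)\;>\;\inf_u\mathbf E_p\psi(Y,u).\tag{1}$$

The pair $(\psi,\mathrm{pred})$ is *$\ell$-calibrated* over $\mathcal P$ if (1) holds with $\gamma=0$ for all $p\in\mathcal P$.

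**Definition 1 (Coarse estimates)** *A property $\Gamma$ gives $\epsilon$-estimates of a class $\mathcal A$ of events over $\mathcal P$ if there is a function* est *such that $|\mathrm{est}(\Gamma(p),A)-p(A)|\le\epsilon$ for all $p\in\mathcal P$ and $A\in\mathcal A$.*

### 2.2. Multivariate Quantiles and Radial Isotropy

Several multivariate quantiles are defined through convex optimization, including geometric quantiles (Chaudhuri, 1996), directional quantiles (Hallin et al., 2010; Kong and Mizera, 2012) and transport quantiles (Chernozhukov et al., 2017). Low-dimensional surrogates under low noise have been studied further for the 0-1 loss (Nueve et al., 2024). To our knowledge, no finite-dimensional convex elicitable property was known to give distribution-free estimates of all halfspaces for $m\ge2$. Cuttings (Chazelle, 1993) summarize a given distribution for halfspace queries, but they depend on that distribution, whereas a scoring rule is fixed in advance.

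A *Forster transform* of a random unit vector $X\in\mathbb R^N$ is a matrix $A$ with $M(A\star X)=I/N$ (Forster, 2002). Equivalently, $(A^\top A)^{-1}$ is the scatter matrix of Tyler (1987). Its usual loss is geodesically convex (Wiesel, 2012), but not convex.

We borrow three ideas from this area. The potential $|M|^2$, and the distinction between small steps and large rescalings, come from the algorithm of Diakonikolas et al. (2023). Using isotropy and margins at several scales to locate a hyperplane comes from Hopkins et al. (2020). Radial isotropy was used to compute approximate centerpoints by Cherapanamjeri (2024).

## 3. Coarse Estimates and Calibrated Surrogates in $\mathbb R^m$

We now state the main result, which is proved in Section 5.2, and derive its consequences for calibration.

**Theorem 2 (Multivariate quantile vectors)** *There is an absolute constant $C$ such that, for all $m\ge1$ and $\epsilon\in(0,1)$, some convex elicitable property of dimension*

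$$d\le(2/\epsilon)^{Cm\log^2(m+1)}$$

*gives $\epsilon$-estimates of all halfspaces over all diffuse distributions on $\mathbb R^m$.*

No assumption is made on moments, support, or the size of a density.

Say that a set has *complexity $k$* if it is a Boolean combination of at most $k$ sets $\{g>0\}$, where each $g$ is a polynomial of degree at most $k$.

**Corollary 3 (Finite label sets)** *Let $\mathcal Y\subset\mathbb R^m$ be finite. Over all distributions on $\mathcal Y$, convex elicitable properties give $\epsilon$-estimates of halfspaces in the dimension of Theorem 2, and of sets of complexity $k$ in dimension at most $(2/\epsilon)^{C(m,k)}$. Neither bound depends on $\mathcal Y$.*

**Proof** First let $Y$ have a density. By Fourier expansion on $\{\pm1\}^k$, the indicator of a set of complexity $k$ is almost surely a linear combination of the functions $\mathrm{sign}(\prod_{i\in S}g_i)$. The absolute values of the coefficients sum to at most $2^{k/2}$. (Products of signs are used similarly by Ben-Or et al., 1986.) It therefore suffices to apply Theorem 2, with accuracy $\epsilon2^{-k/2-1}$, to the vector of monomials of $Y$ of degrees $1,\dots,k^2$. This vector is diffuse.

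Now let $\mathcal Y$ be finite. Choose one representative set for each subset of $\mathcal Y$ cut out by the class in question. After subtracting small positive constants, its polynomials do not vanish on $\mathcal Y$. There are finitely many representatives, so for small $\rho>0$ all their signs are constant within distance $\rho$ of each label. Replace $\psi(y,u)$ by $\mathbf E\psi(y+\rho Z,u)$, where $Z$ is uniform in the unit ball. ■

**Theorem 4 (Calibrated surrogates for semialgebraic losses)** *Let $\mathcal Y\subset\mathbb R^m$ and $\mathcal T$ be finite, let $\ell:\mathcal Y\times\mathcal T\to[0,1]$, and let $\gamma\in(0,1)$. Suppose each set $\{y:\ell(y,t)>c\}$ is cut out by a set of complexity $k$. Then some convex surrogate of dimension at most $(8/\gamma)^{C(m,k)}$ satisfies (1) for every $p$. In particular, it is $\ell$-calibrated over all $p$ under which every suboptimal prediction has regret greater than $\gamma$.*

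**Proof** Take $\Gamma$ and $\psi$ from Corollary 3 with $\epsilon=\gamma/4$. The scoring rules we construct are coercive (Section 4), so $\Gamma$ is continuous and every minimizing sequence for $p$ converges to $\Gamma(p)$. If $\Gamma(p)=\Gamma(p')$, integrating over $c$ shows that the expected loss of each $t$ under $p$ and under $p'$ differs by at most $2\epsilon$.

For each $u$, choose $p_u$ minimizing $|\Gamma(p_u)-u|$, and let $\mathrm{pred}(u)$ be optimal for $p_u$. Suppose (1) fails at $p$. Then some minimizing sequence $u_j$ has a constant prediction $t$ of regret greater than $\gamma$. A limit point $p'$ of $p_{u_j}$ satisfies $\Gamma(p')=\Gamma(p)$, and $t$ is optimal for $p'$. Hence $\mathrm{regret}_p(t)\le4\epsilon=\gamma$, a contradiction. ■

**Example 1 (Intersection over union)** *Let labels and predictions be axis-parallel boxes in an image, with $\ell(y,t)=1-\mathrm{area}(y\cap t)/\mathrm{area}(y\cup t)$. Here $m=4$ and $k$ is an absolute constant. Theorem 4 gives a convex surrogate of dimension polynomial in $1/\gamma$, independent of the image resolution and of the sizes and aspect ratios of the boxes. The same holds for any fixed bounded semialgebraic function of $(y,t)$.*

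## 4. Eliciting Properties in Stages

We will need to elicit one quantity, use it to transform the label, and then elicit another. This resembles conditional elicitation (see Fissler and Ziegel, 2016), except that all stages must be combined into one convex loss. We do this by maintaining joint convexity in the label and the report.

A *rule* on $\mathcal X$ is a jointly convex Lipschitz function $H:\mathcal X\times W\to\mathbb R$, where $\mathcal X$ and $W\subset\mathbb R^d$ are compact convex subsets of Euclidean spaces. We write $\dim H=d$. A report $w$ is *$\eta$-stationary* for $(H,X)$ if

$$\mathbf EH(X,w')\ge\mathbf EH(X,w)-\eta|w'-w|\qquad\forall w'\in W.$$

We use the same term for losses that are not rules. A sum of rules with separate reports is a rule, and an $\eta$-stationary report for the sum is $\eta$-stationary for each term.

Any guarantee for the $\eta$-stationary reports of a rule gives a convex elicitable property. Add $\lambda|w|^2$ with $\lambda$ small, so that the minimizer on $W$ is unique and is $\eta$-stationary for $H$. If the resulting function is $L$-Lipschitz, extend it to a convex $L$-Lipschitz function on $\mathcal X\times\mathbb R^d$. Then add $(L+1)\,\mathrm{dist}(w,W)$ and a constant. This gives a nonnegative, coercive, convex scoring rule with the same minimizer.

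The next lemma places a new stage in front of an existing rule (see Appendix A for a proof).

**Lemma 5 (Composition of stages)** *Let $G:\mathcal X'\times W\to\mathbb R$ be a rule and let $\eta>0$. Let $\mathcal X,V,\mathcal B$ be compact and convex, and let the maps $f,\Phi,\omega,r,\chi,\tau_0$ below be smooth. In each case there are a rule $H$ on $\mathcal X$ and an $\eta'>0$ such that, for every random $X\in\mathcal X$, every $\eta'$-stationary report for $(H,X)$ has the stated properties.*

*(a) Means. Let $f:\mathcal X\to V$ and $\Phi:\mathcal X\times V\to\mathcal X'$. The report is $(v,w)\in V\times W$. It satisfies $|v-\mathbf Ef(X)|\le\eta$, and $w$ is $\eta$-stationary for $(G,\Phi(X,v))$.*

*(b) Weights. Let $\omega:\mathcal X\to[0,1]$ and $\Phi:\mathcal X\to\mathcal X'$. The report is $w\in W$. If $\mathbf E\omega(X)\ge\eta$, then $w$ is $\eta$-stationary for $(G,\Phi(X^\omega))$, where $X^\omega$ has density $\omega/\mathbf E\omega(X)$ with respect to the law of $X$.*

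*(c) Quantile regression. Let $r:\mathcal X\times\mathcal B\to\mathbb R^N$ be affine in its second argument, let $\chi,\tau_0:\mathcal X\to[0,1]$, and let $\delta\in(0,1)$. For $B\in\mathcal B$ and $\tau\in[0,1]$, put*

$$R=\sqrt{\tau^2+|r(x,B)|^2},\qquad h(x;B,\tau)=\chi(x)(R-\tau)+\delta\tau+2(\tau_0(x)-\tau)_+ .$$

*When $R>0$, put $\theta=(\theta_0,\theta_1)=(\tau,r)/R\in S^N$. Let $\Phi:\mathcal X\times\mathcal B\times S^N\to\mathcal X'$. The report is $(B,\tau,z)$ with $z\in\tau W$. The pair $(B,\tau)$ is $\eta$-stationary for $(h,X)$. If $\tau>0$, then $z/\tau$ is $\eta$-stationary for $(G,\Phi(X,B,\theta))$.*

Taking $\Phi(x,v)=(x,v)$ in part (a) makes an elicited mean available to later stages.

In part (c), $\tau$ is a concomitant scale in the sense of Huber (1981). Later stages see the residual magnified by $1/\tau$. Their reports are multiplied by $\tau$, so the tolerance $\eta'$ does not depend on how small $\tau$ is. This is what lets one loss handle all scales.

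## 5. Coarse Estimates via Radial Isotropy

We first elicit an approximate Forster transform (Section 5.1), and then apply it recursively to prove Theorem 2 (Section 5.2).

### 5.1. Convex Elicitation of Forster Transforms

**Theorem 6 (Forster transforms in polynomial dimension)** *Let $N\ge2$, $\kappa\in(0,1)$ and $\eta>0$, and let $G$ be a rule on $\mathbb B$. There are a rule $H$ on $\mathbb B$ with $\dim H\le\dim G+(N/\kappa)^{O(1)}$, an $\eta'>0$, and a map from reports to pairs $(A,w)$, with the following property. If $X$ is a diffuse unit vector and the report is $\eta'$-stationary for $(H,X)$, then $A$ is invertible,*

$$\|N\,M(A\star X)-I\|\le\kappa,$$

*and $w$ is $\eta$-stationary for $(G,A\star X)$.*

The proof is in Appendix B. Before using it, we note a consequence. The *Tukey depth* of a point is the infimum of the probabilities of the closed halfspaces containing it. The best depth that can be guaranteed to exist in $\mathbb R^m$ is $1/(m+1)$.

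**Corollary 7 (A convex multivariate median)** *Some convex elicitable property of dimension $(m+1)^{O(1)}$ determines a point of Tukey depth at least $1/(3(m+1))$, for every diffuse distribution on $\mathbb R^m$.*

**Proof** Let $N=m+1$ and $X=(Y,1)/|(Y,1)|$. Apply Theorem 6 with $\kappa=1/4$, followed by a stage eliciting $v$ within $1/(12N)$ of the mean of $U=A\star X$. For every unit $w$ with $\langle w,v\rangle\ge0$,

$$\mathbf P(\langle w,U\rangle>0)\ge\tfrac12\big(\mathbf E|\langle w,U\rangle|+\mathbf E\langle w,U\rangle\big)\ge\tfrac12\Big(\frac3{4N}-\frac1{12N}\Big)=\frac1{3N}.$$

The last coordinate of $A^{-1}v$ is positive, since otherwise $w\propto-A^{-\top}e_N$ would violate this inequality. Thus $A^{-1}v$ is a positive multiple of some $(z,1)$, and the inequality says that $z$ has the claimed depth. ■

### 5.2. From Isotropy to Halfspace Probabilities

For a random unit vector $U$, write $s_t(w)=\mathbf P(|\langle w,U\rangle|>t)$. A rough approximation to $w$ decides the sign of $\langle w,U\rangle$ on mass $s_t(w)$, and we will recurse on the remaining mass. The next lemma shows that directions giving little progress are few (see Appendix C for a proof).

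**Lemma 8 (Few directions have small margins)** *Suppose $M(U)\succeq I/(2N)$, and let $0<t\le1$ and $\sigma>0$. The unit vectors $w$ with $s_t(w)\le\sigma$ can be covered by at most $4(3N/t)^{4\sigma N}$ balls of radius $6N^{3/2}t$.*

**Proof (of Theorem 2)** Let $N=m+1$ and $X=(Y,1)/|(Y,1)|$. It suffices to construct a rule on $\mathbb B$ and a positive tolerance such that stationary reports determine every $\mathbf P(\langle w,X\rangle>0)$ within $\epsilon$, for every diffuse unit vector $X$. We define the rule recursively and call its dimension $D(\epsilon)$. Recursive estimates are clipped to $[0,1]$. For $\epsilon\ge1$ no report is needed, so $D(\epsilon)=0$.

For $\epsilon<1$, begin with Theorem 6 for $\kappa=1/2$. It remains to estimate halfspace probabilities for $U=A\star X$, which satisfies $M(U)\succeq I/(2N)$.

*Step 1: Types of directions.* Let $K=600N^3$ and $t_j=K^{-j}$. Every unit $w$ satisfies $t_1^2+s_{t_1}(w)\ge1/(2N)$, so $s_{t_1}(w)\ge1/(4N)$. Hence $s_{t_{j+1}}(w)\le2s_{t_j}(w)$ for some $1\le j\le\lceil\log_2(4N)\rceil$. For some power of two $\sigma\in[1/(8N),1]$, we then have

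$$s_{t_j}(w)\ge\sigma,\qquad s_{t_{j+1}}(w)\le4\sigma .$$

We say that $w$ has *type* $(j,\sigma)$. There are $O(\log^2N)$ types. We build a rule for each and add these rules. Fix a type, and write $t=t_j$ and $t'=t/K$.

*Step 2: Cells.* Take a $t'$-net of the unit sphere with at most $(3/t')^N$ points. We partition it using shifted grids, as in Chan (1998). Let $\rho=t/(8\sqrt N)$, and consider the $N+1$ cubical grids of side $\rho$ shifted by $i\rho(1,\dots,1)/(N+1)$, for $0\le i\le N$.

Each coordinate of a point is closer than $\rho/(2(N+1))$ to the walls of at most one grid. So in some grid the point is at least this far from all walls, and we assign it to its cube in that grid. Points assigned to the same cube form a *cell*. Cells have diameter at most $t/8$, and a set of diameter less than $\rho/(N+1)$ meets at most $N+1$ cells.

Enumerate the cells and choose a point $w_l$ in cell $l$. Take a smooth partition of unity $f_l^++f_l^-+f_l^0=1$ on $\mathbb B$, whose terms are supported respectively where

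$$\langle w_l,u\rangle>t/4,\qquad\langle w_l,u\rangle<-t/4,\qquad|\langle w_l,u\rangle|<t/2 .$$

For each net point $v$, take a smooth $e_v:\mathbb B\to[0,1]$ that is $0$ when $|\langle v,u\rangle|\le2t'$ and $1$ when $|\langle v,u\rangle|\ge3t'$. By Lemma 5(a), elicit the means of all these functions within $\eta=\epsilon/(64N)$. Hats denote the elicited values.

*Step 3: Active cells.* Choose smooth functions $a_l\in[0,1]$ of the elicited values such that, with minima taken over $v$ in cell $l$:

- $a_l=1$ if $\hat f_l^0\le1-7\sigma/8$ and $\min\hat e_v\le5\sigma$;
- $a_l=0$ if $\hat f_l^0\ge1-3\sigma/4$ or $\min\hat e_v\ge6\sigma$.

If $a_l>0$, then $\mathbf Ef_l^0\le1-\sigma/2$, and the cell contains a point $v$ with $s_{3t'}(v)\le7\sigma$. Lemma 8 covers all such points by balls of diameter $36N^{3/2}t'<\rho/(N+1)$. The number of cells with $a_l>0$ is therefore at most

$$Q=\big\lceil4(N+1)(N/t')^{28\sigma N}\big\rceil=\exp\big(O(\sigma N\log^2N)\big).$$

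*Step 4: Recursive calls.* The active cells depend on the distribution, so they must be assigned smoothly to a fixed list of recursive calls. We use the quantiles of the weights $a_l$. As in Agarwal and Agarwal (2015), a heavy item must occupy one of these quantiles.

Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Put $T_l=2\sum_{l'\le l}a_{l'}$ and

$$\omega_i=\sum_l\big(\phi(T_l-i)-\phi(T_{l-1}-i)\big)f_l^0,\qquad 0\le i<2Q .$$

The coefficients are nonnegative, sum to at most one, and vanish when $a_l=0$. Hence $\mathbf E\omega_i\le1-\sigma/2$. If $a_l=1$, then $\omega_i=f_l^0$ for $i=\lceil T_{l-1}\rceil$. For each $i$, use Lemma 5(b) to run the rule of accuracy $\epsilon'=\epsilon/(1-\sigma/4)$ on $U^{\omega_i}$, which is diffuse whenever it is defined.

*Step 5: Decoding.* Let $w$ have type $(j,\sigma)$. Take a net point $v$ within $t'$ of $w$, and let $l$ be its cell. Then $|w-w_l|\le t/4$. It follows that $\mathbf Ef_l^0\le1-s_t(w)\le1-\sigma$. Also $\mathbf Ee_v\le s_{t'}(w)\le4\sigma$. Thus $a_l=1$.

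The decoder does not know the type of $w$. It tries all types and uses any one for which this cell $l$ has $a_l=1$; we have just shown that one exists. For that type, let $i$ satisfy $\omega_i=f_l^0$. Since $|w-w_l|\le t/4$,

$$\mathbf P(\langle w,U\rangle>0)=\mathbf Ef_l^++\mathbf Ef_l^0\cdot\mathbf P(\langle w,U^{\omega_i}\rangle>0).$$

Substitute the elicited means and the recursive estimate. If $\mathbf Ef_l^0<\eta$, the error is at most $3\eta$. Otherwise it is at most $2\eta+(1-\sigma/2)\epsilon'\le\epsilon$.

*Step 6: Dimension.* The recursion terminates because $\sigma\ge1/(8N)$. The Forster transform and the means use $E=\exp(O(N\log^2N))$ dimensions, so

$$D(\epsilon)\le E+\sum_{(j,\sigma)}2Q_{j,\sigma}\,D\big(\epsilon/(1-\sigma/4)\big).$$

If $\alpha$ is a sufficiently large constant times $N\log^2N$, then $\sum_{(j,\sigma)}2Q_{j,\sigma}(1-\sigma/4)^\alpha\le1/2$. Induction gives $D(\epsilon)\le2E\epsilon^{-\alpha}$, as required. ■

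## 6. Lower Bounds on the Dimension of Coarse Estimates

We conclude with two limitations (see Appendix D for a proof).

**Theorem 9 (Lower bounds)** *Suppose a $d$-dimensional convex elicitable property gives $\epsilon$-estimates of $\mathcal A$ over all distributions on $\mathcal Y$.*

*(a) If $\mathcal Y=\{0,\dots,q-1\}^m$ with $q=\lfloor1/(126m\epsilon)\rfloor\ge1$, and $\mathcal A$ is the class of halfspaces, then $d+1\ge q^{m/2}/5$.*

*(b) If $\mathcal Y=\mathbb F_q^2$ with $q\ge20$, $\mathcal A$ is the class of lines, and $\epsilon=1/10$, then $d+1\ge\sqrt q/3$.*

For $\epsilon$ below a sufficiently small constant times $m^{-2}$, the least dimension that suffices for halfspaces on every finite subset of $\mathbb R^m$ thus lies between $\epsilon^{-\Omega(m)}$ and $\epsilon^{-O(m\log^2(m+1))}$. We do not determine the exact exponent.

Part (b) concerns a class of VC dimension two. In contrast, Corollary 3 handles lines in the real plane in a dimension independent of the number of labels.

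## Appendix A. Proof of Lemma 5

**Proof** Since $G$ is convex and Lipschitz on a compact convex set, we can write

$$G(x',w)=\sup_i\big(\langle\alpha_i,x'\rangle+\langle c_i,w\rangle+e_i\big)$$

with uniformly bounded coefficients. It suffices to check convexity for each term of such a supremum.

We use two facts about a family of functions of $(x,v)$ with uniformly bounded Hessians. Fix $\lambda>0$.

- **(F1)** For small $\nu>0$, $\nu$ times any member, plus $\lambda|v|^2+|x|^2$, is convex.
- **(F2)** If the members are affine in $v$, then any member plus $\lambda|v|^2+C|x|^2$ is convex for large $C$. Indeed, a member's second derivative in direction $(\dot x,\dot v)$ is at least $-L(|\dot x|^2+2|\dot x||\dot v|)$ for a fixed $L$.

In each case below, we choose $\lambda$ small, then $\nu$ small and $C$ large, and finally $\eta'$ small.

*(a)* Take $H=|v-f(x)|^2+\nu G(\Phi(x,v),w)+C|x|^2$. Split its term $|v|^2$ in two, and apply (F1) and (F2) to obtain convexity. Moving $v$ toward $\mathbf Ef(X)\in V$ gives $2|v-\mathbf Ef(X)|\le\eta'+O(\nu)$. Varying $w$ shows that it is $(\eta'/\nu)$-stationary for $G$.

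*(b)* Take $H=\omega(x)G(\Phi(x),w)+\lambda|w|^2+C|x|^2$. This is convex by (F2), since $\omega\ge0$. The report is stationary for the reweighted law with tolerance $(\eta'+O(\lambda))/\mathbf E\omega(X)$.

*(c)* Write $\pi=(x,B)$. For $y=(y_0,y_1)\in\mathbb R\times\mathbb R^N$, define

$$K_i(\pi,y)=y_0\,\langle\alpha_i,\Phi(\pi,y/|y|)\rangle,\qquad K_i(\pi,0)=0 .$$

These functions are positively homogeneous in $y$, and uniformly Lipschitz for $y$ in a fixed large ball. For $y\ne0$, their Hessian blocks in $(\pi,\pi)$ and $(\pi,y)$ are bounded. The $(y,y)$ block is $O(1/|y|)$ and annihilates $y$. The Hessian of $|y|$ is $1/|y|$ times the projection onto $y^\perp$. Hence, for a constant $C_1$ independent of $i$,

$$K_i+C_1\big(|y|+|y|^2+|\pi|^2\big)$$

has a positive semidefinite Hessian wherever $y\ne0$. It is convex by continuity, since any segment can be perturbed to avoid $y=0$.

Now substitute $y=(\tau,r(x,B))$. A convex Lipschitz function composed with a smooth map becomes convex after adding a sufficiently large quadratic, again by the supremum representation. The term $C_1|y|^2$ is smooth and can be absorbed into this quadratic. Therefore

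$$P=\sup_i\big(K_i(\pi,(\tau,r))+\langle c_i,z\rangle+e_i\tau\big)+C_1R$$

is Lipschitz, and $P+C_2(|x|^2+|B|^2+\tau^2)$ is convex for some $C_2$. For $\tau>0$ we have $P=\tau G(\Phi(x,B,\theta),z/\tau)+C_1R$.

On the compact convex report set $\{(B,\tau,z):B\in\mathcal B,\ 0\le\tau\le1,\ z\in\tau W\}$, take

$$H=h+\lambda(|B|^2+\tau^2)+\nu P+C|x|^2 .$$

Write the norm and the positive part in $h$ as suprema of linear functions. This expresses $h$ as a supremum of smooth functions that are affine in $(B,\tau)$ and have uniformly bounded Hessians. Half of the quadratic term convexifies $h$ by (F2), and the other half convexifies $\nu P$.

Let $(B,\tau,\tau w)$ be $\eta'$-stationary, where $w\in W$ is arbitrary if $\tau=0$. Vary $(B,\tau)$ with $w$ fixed. This shows that $(B,\tau)$ is $O(\eta'+\lambda+\nu)$-stationary for $h$.

If $\tau>0$, replace $w$ by $w'$. The report moves by $\tau|w'-w|$, and $H$ changes by $\nu\tau$ times the change in $G$. The factors $\tau$ cancel, so $w$ is $(\eta'/\nu)$-stationary for $G$. ■

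## Appendix B. Proof of Theorem 6

**Proof** We describe a fixed sequence of stages, each replacing the current vector $X$ by $X'=A\star X$ for an invertible $A$. Such replacements preserve diffuseness. Applying Lemma 5 from the last stage to the first, starting with $G$, produces $H$.

Normalization is implemented by a fixed smooth map into $\mathbb B$ that equals $z/|z|$ when $|z|\ge1/4$. Put

$$g=\frac{\kappa}{4N^{5/2}},\qquad\delta=\frac{c_1g^8}{N^2},\qquad\mu=c_0g^2\delta,$$

where first $c_0$ and then $c_1$ are chosen as small absolute constants. Constants in $O(\cdot)$ are absolute and independent of $c_0,c_1$. Stage tolerances do not affect dimension, so we take them all below a number $\eta_0$ that is as small as needed in terms of these parameters.

Write $M=M(X)$ and $M'=M(X')$. Our potential is $\Psi=|M-I/N|^2=|M|^2-1/N\le1$.

**Step 1: A gradient step.** Elicit an estimate $\hat M$ of $M$ in the set $\{\hat M\succeq0,\ \mathrm{tr}\,\hat M\le1\}$, and take $A=I-\hat M/16$. Let

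$$\xi=MX-(X^\top MX)X,\qquad V=\mathbf E|\xi|^2 .$$

Suppose first that $\hat M=M$. Then $X'$ is the normalization of $X-s\xi$, where $s=1/(16-X^\top MX)\in[1/16,1/15]$. We have $\xi\perp X$, $|\xi|\le1$ and $X^\top M\xi=|\xi|^2$. Consequently $|X'-X|\le|\xi|/15$ and

$$X'^\top MX'-X^\top MX\le\frac{(-2s+s^2)|\xi|^2}{1+s^2|\xi|^2}\le-\frac{|\xi|^2}{10}.$$

Now use $\Psi'-\Psi=2\langle M,M'-M\rangle+|M'-M|^2$ and $|M'-M|\le2\mathbf E|X'-X|$. Allowing for the error in $\hat M$, we obtain

$$\Psi'\le\Psi-V/6+O(\eta_0),\qquad|M'-M|+\sqrt{V'}=O(\sqrt V+\eta_0).\tag{2}$$

The bound on the new value $V'$ holds because $\xi$ is Lipschitz in $(X,M)$.

**Step 2: A rescaling step.** This step has an index $k\in\{1,\dots,N-1\}$. Elicit $\hat M$ afresh. Let $\mathrm{gap}_k$ denote the difference between the $k$th and $(k+1)$st largest eigenvalues.

Choose a smooth function $S(\hat M)$, with $0\preceq S\preceq I$, that equals the projection onto the top $k$ eigenvectors whenever $\mathrm{gap}_k(\hat M)\ge g$. It is obtained by multiplying that projection by a smooth cutoff. Put $a=SX$ and $b=X-a$, and elicit an estimate $\hat\mu$ of $\mathbf E|a|^2|b|^2$. Choose a smooth $\tau_0(\hat M,\hat\mu)\in[0,1]$ such that:

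- $\tau_0=0$ if $\mathrm{gap}_k(\hat M)\ge2g$ and $\hat\mu\le\mu$;
- $\tau_0=1$ if $\mathrm{gap}_k(\hat M)\le g$ or $\hat\mu\ge2\mu$.

Apply Lemma 5(c) with

$$\mathcal B=\{B\in\mathbb R^{N\times N}:\|B\|\le1\},\qquad\bar B=(I-S)BS,\qquad r=b-\bar BX,\qquad\chi=|a|^2 .$$

Define $\Pi=(S+\bar B)(I+\bar B^\top\bar B)^{-1}(S+\bar B)^\top$. The output $X'$ is the normalization of

$$Z=\theta_0\big(X-(I-\Pi)r\big)+(I-\Pi)\theta_1 .$$

This is a smooth function of the label, $B$ and $\theta$, as the lemma requires.

For $\tau<\tau_0$, the right derivative of $\mathbf Eh$ in $\tau$ is at most $\delta-2$. Stationarity therefore forces $\tau\ge\tau_0$. If $\tau_0=1$, then $\tau=1$ and $Z=X/R$ with $R\le3$, so $X'=X$.

Assume for the rest of this step and in Steps 3–4 that $\tau_0<1$. Then $S$ projects onto a $k$-dimensional subspace $L$, and $\mathbf E|a|^2|b|^2\le3\mu$. Every unit $v\in L$ satisfies $v^\top Mv\ge g-\eta_0$. The matrix $\Pi$ is the orthogonal projection onto the graph $\tilde L=\{v+\bar Bv:v\in L\}$.

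By diffuseness, $r\ne0$ almost surely. At $\tau=0$ the right derivative of $\mathbf Eh$ would thus be at most $\delta-\mathbf E|a|^2<-\eta_0$. Hence $\tau>0$.

Since $X-r\in\tilde L$, we have $Z=AX/R$ for the invertible matrix $A=\tau\Pi+I-\Pi$. Since $r\perp L$ and $\|\bar B\|\le1$, we also have $|(I-\Pi)r|\ge|r|/\sqrt2$. Together with $|AX|\ge\tau$, this gives $1/3\le|Z|^2\le1$. Thus $X'=A\star X$.

**Step 3: Consequences of stationarity.** Let $\varphi(t)=\sqrt{\tau^2+t^2}-\tau$. For $t\ge0$,

$$\varphi(t)\le t,\qquad\tau\varphi(t)\le t^2/2,\qquad t\le\varphi(t)+\sqrt{2\tau\varphi(t)}.$$

Comparison with $B=0$ gives $\mathbf E|a|^2\varphi(|r|)\le\mathbf E|a|^2\varphi(|b|)+\eta_0\sqrt N$. The three inequalities above and Cauchy–Schwarz then give $\mathbf E|a|^2|r|=O(\sqrt\mu)$. Hence $\mathbf E|a|^2|\bar Ba|=O(\sqrt\mu)$.

For a top right singular vector $v\in L$ of $\bar B$, we have $|\bar Ba|\ge\|\bar B\|\langle v,a\rangle^2$ and $\mathbf E|a|^2\langle v,a\rangle^2\ge g-\eta_0-3\mu\ge g/2$. Therefore

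$$\|\bar B\|+\|\Pi-S\|=O(\sqrt\mu/g)=O(\sqrt{c_0\delta}).\tag{3}$$

Put $\tilde a=\Pi X$ and $\tilde b=X-\tilde a$, and let $F$ be the event $|a|^2\ge1/2$. From $\mathbf E|a|^2|b|^2\le3\mu$ and (3),

$$\mathbf E\big[|b|^2+|\tilde b|^2+|r|^2;F\big]+\mathbf E\big[|a|^2+|\tilde a|^2;F^c\big]=O(c_0\delta).\tag{4}$$

Next let $e=\mathbf E|a|^2(1-\theta_0)$. If $\tau<1$, increasing $\tau$ shows that $e\le\delta+\eta_0$. If $\tau=1$, then $e\le\mathbf E|a|^2|r|^2=O(\delta)$ directly. If $\tau_0=0$, decreasing $\tau$ shows that $e\ge\delta-\eta_0$. Since $|\theta_1|^2/2\le1-\theta_0\le|\theta_1|^2$, we get

$$\mathbf E[|\theta_1|^2;F]=O(\delta),\qquad\text{and}\quad\mathbf E[|\theta_1|^2;F]\ge\delta/2\ \text{ if }\tau_0=0.\tag{5}$$

Finally, move $B$ toward $\bar B+D$, where $D=(I-S)DS$ and $|D|\le1/2$. This is feasible by (3). Stationarity for all such $D$ gives $|\mathbf E[|a|^2\theta_1a^\top]|=O(\eta_0\sqrt N)$.

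By (3)–(5) and Cauchy–Schwarz, restricting this expectation to $F$ and replacing $|a|^2a$ by $\tilde a$ changes it by $O(\delta)$. Writing $\zeta=(I-\Pi)\theta_1=\tilde b/R$, we conclude that

$$\big|\mathbf E[\zeta\tilde a^\top;F]\big|=O(\delta).\tag{6}$$

**Step 4: Effect of rescaling on the potential.** Put $\rho=|AX|\in[\tau,1]$. Then $X'=a'+b'$, where $a'=\tau\tilde a/\rho$ and $b'=\tilde b/\rho$. We compare the blocks of $M$ and $M'$ relative to $\tilde L\oplus\tilde L^\perp$.

The first diagonal block decreases by a positive semidefinite matrix, and the second increases by one. These matrices have the same trace, $\Delta=\mathbf E(|b'|^2-|\tilde b|^2)$. The integrand is nonnegative and at most $|\tilde a|^2$. Moreover, $|b'|=|\zeta|/|Z|$ gives $|\theta_1|^2/2\le|b'|^2\le3|\theta_1|^2$. By (4) and (5), $\Delta=O(\delta)$. For small $c_0$, they also give $\Delta\ge\delta/8$ when $\tau_0=0$.

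By (3), the least eigenvalue of the first block exceeds the largest eigenvalue of the second by at least $g/2$. The diagonal blocks thus change $\Psi$ by at most $-g\Delta+2\Delta^2$.

The off-diagonal blocks are $J=\mathbf E\tilde b\tilde a^\top$ and $J'=\mathbf Eb'a'^\top$. On $F$ we use

$$\tilde b\tilde a^\top=R\,\zeta\tilde a^\top,\qquad b'a'^\top=\frac{\theta_0}{|Z|^2}\,\zeta\tilde a^\top .$$

Here $|R-\tau|\le|r|$. Also $\theta_0/|Z|^2=1+O(|\theta_1|^2+|\tilde b|^2)$, because $|Z|^2=\theta_0^2|\tilde a|^2+|\zeta|^2\ge1/3$. By (4)–(6), the event $F$ contributes $O(\delta)$ to each of $J$ and $J'$.

On $F^c$ we have $1\ge\rho^2\ge1-|\tilde a|^2\ge1/4$, so $b'a'^\top=\tau\tilde b\tilde a^\top+O(|\tilde a|^2)$. Hence $|J'-\tau J|=O(\delta)$. Since $|J|=O(\sqrt\delta)$ by (4), it follows that $|J'|^2\le|J|^2+O(\delta^{3/2})$.

Including the case $\tau_0=1$, every rescaling step therefore satisfies

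$$\Psi'\le\Psi-\frac{g\delta}8\,\mathbf 1(\tau_0=0)+O(\delta^{3/2}),\qquad|M'-M|=O(\sqrt\delta).\tag{7}$$

**Step 5: Convergence.** A *sweep* performs, for $k=1,\dots,N-1$, a gradient step followed by rescaling step $k$. The error terms in (2) and (7) total $O(N\delta^{3/2})=O(\sqrt{c_1}\,g^4\delta)$ per sweep.

Suppose $\mathrm{gap}_k(M)\ge3g$ for some $k$ at the start of a sweep. If some gradient step has $V\ge\delta$, it contributes a decrease of at least $\delta/6$. Otherwise $M$ moves by $O(N\sqrt\delta)\le g/4$ during the sweep, so $\mathrm{gap}_k(\hat M)\ge2g$ at rescaling step $k$. There are then two possibilities.

- If $\hat\mu\le\mu$, this step contributes a decrease of at least $g\delta/8$.
- If $\hat\mu>\mu$, observe that $|\hat MX-(X^\top\hat MX)X|^2$ is the variance of the eigenvalues of $\hat M$, weighted by the squared coordinates of $X$ in an eigenbasis. It is at least $g^2|a|^2|b|^2$. Thus $V\ge g^2\mu/2$ just before this rescaling. By (2), the preceding gradient step contributed a decrease of $\Omega(c_0g^4\delta)$.

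For small $c_1$, the sweep therefore decreases $\Psi$ by at least $c_2g^4\delta$, where $c_2>0$ is absolute.

If instead all gaps are below $3g$, then $\Psi\le9g^2N^3$ before the sweep and $\Psi\le10g^2N^3$ after it. Consequently, after $\lceil1/(c_2g^4\delta)\rceil$ sweeps, $\Psi\le10g^2N^3\le(\kappa/N)^2$.

The required matrix is the product of the matrices of all steps. Each step uses $O(N^2)$ coordinates, for a total of $O(N^{35}\kappa^{-12})$. ■

## Appendix C. Proof of Lemma 8

The argument resembles the counting of small cuts (Karger, 1993), with volume sampling (see Dereziński et al., 2022) in place of random contraction.

**Proof** Let $M=M(U)$. Draw an $N\times N$ matrix $Z$ with density $\det(Z)^2/(N!\det M)$ relative to $N$ independent rows distributed as $U$. Expanding determinants shows that this is a probability density, and that each row has density $u^\top M^{-1}u/N\le2$ relative to the law of $U$. Applying the same expansion to cofactors gives $\mathbf E|Z^{-1}|^2\le\mathrm{tr}\,M^{-1}\le2N^2$.

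Let $k=\min(N,\lfloor4\sigma N\rfloor)$, and let $w$ be a unit vector with $s_t(w)\le\sigma$. By Markov's inequality, with probability at least $1-1/2-2/9>1/4$, both of the following hold: at most $k$ coordinates of $Zw$ exceed $t$ in absolute value, and $\|Z^{-1}\|\le3N$.

Take any finite set of such vectors $w$ with pairwise distances greater than $6N^{3/2}t$. Some $Z$ satisfies both conditions for at least a quarter of them. For each of these, round the coordinates of $Zw$ of size at most $t$ to zero, and round the others toward zero to multiples of $t$.

There are at most $\binom Nk(3/t)^k\le(3N/t)^k$ possible results. Two vectors with the same result would be within $3N\cdot2t\sqrt N$ of each other, so the results are distinct. The set therefore has at most $4(3N/t)^k$ elements. A maximal such set gives the required cover. ■

## Appendix D. Proof of Theorem 9

We combine the subgradient argument of Ramaswamy and Agarwal (2016), Agarwal and Agarwal (2015) and Finocchiaro et al. (2021) with an orthogonality argument familiar from statistical queries (Kearns, 1998).

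**Proof** All expectations and norms below refer to the uniform distribution $p$. At $u=\Gamma(p)$ there are subgradients $g(y)\in\partial\psi(y,u)$ with $\mathbf Eg=0$. Let $V$ be the span of the constant function and the $d$ coordinates of $g$, and put $D=d+1$. Every distribution agreeing with $p$ on $V$ also has minimizer $u$. It therefore agrees with $p$ within $2\epsilon$ on $\mathcal A$.

By Auerbach's lemma, $V$ (or its complex span) has a basis $f_i$ with $\|f_i\|_1=1$ in which every coefficient of any $f$ is at most $\|f\|_1$ in absolute value. Let $\Omega=\{\sum_i|f_i|\le5D\}$. Then $p(\Omega)\ge4/5$ and

$$\|f\mathbf 1_\Omega\|_2^2\le5D\|f\|_1^2\qquad\text{for all $f$ in this space}.\tag{8}$$

*(a)* Suppose $h\perp V$ and $|h|\le1$. Then $(1+h)p$ is a distribution agreeing with $p$ on $V$, so $|\mathbf Eh\mathbf 1_A|\le2\epsilon$ for every halfspace $A$.

For $\xi\in\mathcal Y$, let $\chi_\xi(y)=\exp(2\pi\mathrm i\langle\xi,y\rangle/q)$. As functions of $\langle\xi,y\rangle\in[0,mq^2]$, its real and imaginary parts have total variation at most $2\pi mq$. Each thus has correlation at most $4\pi mq\epsilon\le1/10$ with every such $h$. By $L_1$–$L_\infty$ duality, the complex span of $V$ contains an $f_\xi$ with $\|f_\xi-\chi_\xi\|_1\le1/5$.

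It follows that $|\langle f_\xi\mathbf 1_\Omega,\chi_\xi\rangle|\ge3/5$ and $\|f_\xi\|_1\le6/5$. By (8), the projection of $\chi_\xi$ onto the complex span of $V\mathbf 1_\Omega$ has squared norm at least $1/(20D)$. The $q^m$ functions $\chi_\xi$ are orthonormal, so these squared norms sum to at most $D$. Hence $D^2\ge q^m/20$.

*(b)* Every distribution agreeing with $p$ on $V$ gives each line $L$ mass at most $1/q+2\epsilon\le1/4$. By linear programming duality, there is an $f_L\in V$ with $f_L\ge\mathbf 1_L$ and $\mathbf Ef_L\le1/4$.

At least half of all lines have at least $3/5$ of their points in $\Omega$. For these lines, $\langle f_L\mathbf 1_\Omega,q\mathbf 1_L-1\rangle\ge7/20$. By (8), the projection of $q\mathbf 1_L-1$ onto $V\mathbf 1_\Omega$ has squared norm at least $3/(4D)$.

On the other hand, any two distinct points lie on exactly one line. Thus, for a uniformly random line and any $\phi$ with $\|\phi\|_2=1$,

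$$\mathbf E_L\langle\phi,q\mathbf 1_L-1\rangle^2=\frac{\mathrm{Var}(\phi)}{q+1}\le\frac1q .$$

Summing over an orthonormal basis of $V\mathbf 1_\Omega$ gives $3/(8D)\le D/q$, which proves the claim. ■
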